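\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{remark*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\size}{size}

\title{Auditing at the Cost of Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auditing, introduced by Sabato, Sarwate, and Srebro (2013), is active learning in which only negative labels are charged. They asked whether some property of the distribution, analogous to the disagreement coefficient, guarantees that auditing improves on active or passive learning, and what it says about halfspaces and decision trees.

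We answer this question in the realizable setting, for every class whose decision boundaries are algebraic of bounded degree and every known density that fills an open semialgebraic set. The relevant quantity is the \emph{verification number}, a linear program that counts the negative labels needed to check a classifier that is already given. Every learner pays a constant fraction of the verification number of its target. We give a single learner that matches this bound on all targets, up to constant factors in cost and accuracy and an additive term independent of the error $\varepsilon$. Thus the $\log(1/\varepsilon)$ labels that active learning spends on locating the boundary disappear.

Under any full-support density on $\R^d$, halfspaces can be learned to any accuracy with $O(d)$ negative labels. Under the uniform distribution, each axis-parallel decision tree costs either $O(1)$ or $\Theta(1/\varepsilon)$. We also show that, in fixed dimension, homogeneous halfspaces with adversarial noise of rate $\eta$ can be learned to error $O(\eta)$ with $O(\log\log(1/\eta))$ negative labels.
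\end{abstract}

\section{Introduction}

In many applications of machine learning, the price of a label depends on its value. Investigating a fraudulent transaction is useful work, while investigating an honest one wastes time and offends a customer. \citet{sabato2013} modeled this by \emph{auditing}. The learner chooses which examples to label, as in active learning, but pays only for those that turn out to be negative.

Free positive labels can change the complexity of learning. An active learner locates a threshold on the line by binary search, using about $\log(1/\varepsilon)$ labels. An auditor walks in from the positive side and stops at the first negative label. Sabato et al.\ developed this observation for thresholds and axis-parallel rectangles. For richer classes, some distributions allow no gain at all. Active learning has the same difficulty, and there the disagreement coefficient \citep{hanneke2007a} identifies favorable distributions. Sabato et al.\ therefore closed with the following question, naming decision trees and halfspaces as the classes of interest:
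\emph{Is there a similar property of the distribution that guarantees an improvement of auditing over active or passive learning?}

The standard tools do not answer it. A bounded disagreement coefficient does not imply any improvement over active learning, even for intervals on the line (Proposition~\ref{prop:theta}). The greedy algorithm of \citet{sabato2013} is optimal up to a factor logarithmic in the number of labelings, and halving algorithms based on teaching sets \citep{hegedus1995,hanneke2007b} lose a similar factor. This factor is of order $\log(1/\varepsilon)$, which is the whole gain in the threshold example.

In this work, we remove the logarithm and show that learning costs about as much as checking an answer. Our learner grows a region outward from a positive example in very small steps. Every negative label that it meets is then almost on the decision boundary. If the boundary lies in the zero set of a polynomial, each such label gives an approximate linear equation for the coefficients. By skipping the points whose equations are redundant, the learner pays for fewer labels than there are coefficients. What remains is to make sure that no positive region has been overlooked, and every learner has to pay for that.

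\subsection{Model}

Examples are drawn from a known distribution $P$ on $\Omega\subseteq\R^d$. We identify a classifier with its set of positive points. Labels are given by an unknown target $h$ in a class $\calH$. A learner draws independent points from $P$ and may query the label of each drawn point once. It is an \emph{$(\varepsilon,\beta)$-learner} if, for every $h\in\calH$, with probability at least $1-\beta$ it outputs a set $R$ with $P(R\sd h)\le\varepsilon$. We write $\cost(h)$ for the expected number of negative answers on target $h$. Draws and positive answers are free. The learner \emph{uses $N$ samples} if its expected number of draws is at most $N$ for every target, and we require this for some finite $N$.

\begin{definition}[Regular distribution, degree]
The distribution $P$ is \emph{regular} if it has a density, $\Omega$ is open and semialgebraic, and every nonempty open subset of $\Omega$ has positive mass.

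A classifier $h$ has \emph{degree at most $D$} if there is a nonzero polynomial $q$ of degree at most $D$ such that $h$ is constant on each connected component of $\Omega\setminus\{q=0\}$. These components are the \emph{cells} of $h$.
\end{definition}

Mixtures of nondegenerate Gaussians and uniform distributions on balls and polytopes are regular. Halfspaces have degree at most $1$, and decision trees with $s$ linear tests have degree at most $s$. Boolean functions of a fixed number of bounded-degree polynomial thresholds, and ReLU networks of a fixed size, also have bounded degree.

\subsection{Our Results}

Suppose that someone claims the target is $R$. To check the claim, we query points with intensity $w$ relative to $P$. We want to hit $g\sd R$ for every competitor $g$ far from $R$, and if the claim is true we pay only for queries outside $R$.

\begin{definition}[Verification number]\label{def:v}
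For a measurable set $R\subseteq\Omega$ and $N\ge1/\varepsilon$, call $w:\Omega\to[0,N]$ \emph{feasible} if
\[
\int_{g\sd R}w\,dP\ge1\qquad\text{for all }g\in\calH\text{ with }P(g\sd R)\ge\varepsilon .
\]
The \emph{verification number} $v(R;\varepsilon,N)$ is the infimum of $\int_{\Omega\setminus R}w\,dP$ over feasible $w$. We put $v^*(\varepsilon,N)=\sup_Rv(R;\varepsilon,N)$.
\end{definition}

The verification number is nonincreasing in $\varepsilon$ and $N$. It is at most $1/\varepsilon$, because the constant $w=1/\varepsilon$, which corresponds to passive sampling, is feasible.

\textbf{Realizable Setting.}
Let $P$ be regular and let $\calH$ have bounded degree. We give a learner with error $2\varepsilon$ whose cost on every target $h$ is $O(v(h;\varepsilon,N))$ plus a term independent of $\varepsilon$ and $N$. Conversely, every learner with error $\varepsilon$ that uses $N$ samples pays $\Omega(v(h;4\varepsilon,2N))$ on $h$. In the same way, $v^*$ determines the worst-case cost (Theorem~\ref{thm:main}). So auditing beats the passive rate $1/\varepsilon$ exactly when the verification number does, and it has bounded cost exactly when the verification number is bounded. In contrast, the worst-case number of labels in active learning is at least of the order of the logarithm of the packing number of $\calH$ \citep{kulkarni1993}. This is $\Omega(\log(1/\varepsilon))$ for halfspaces and for decision trees.

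\textbf{Halfspaces and Decision Trees.}
We work out the verification number for the two classes named in the question. Table~\ref{tab:results} shows the resulting costs (Theorems~\ref{thm:halfspaces} and~\ref{thm:trees}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Class} & \textbf{Regular distribution} & \textbf{Target $h$} & \textbf{Negative labels}\\
\hline
Halfspaces & on $\R^d$ & any & $O(d)$\\
 & on a polytope with $k$ vertices & any & $O(k)$\\
 & on a convex set & $P(h)\ge\varepsilon$ & $O(d+1/P(h))$\\
 & uniform on a ball & worst case & $\Theta_d(\varepsilon^{-(d-1)/(d+1)})$\\
\hline
Trees with $s$ tests & uniform on a cube & size $s$ & $O_{h,s}(1)$\\
 & & size $\le s-2$, $P(h)<1$ & $\Theta_{h,s}(1/\varepsilon)$\\
\hline
\end{tabular}
\caption{The cost of auditing to error $\varepsilon$ with constant confidence.}
\label{tab:results}
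\end{table}

\textbf{Nonrealizable Setting.}
Consider homogeneous halfspaces on the ball, with a density bounded above and below and a known bound $\eta$ on the optimal error. In fixed dimension, excess error $\alpha\eta$ costs $O(\log\log(1/\eta)+1/\alpha^2)$ negative labels (Theorem~\ref{thm:noise}). The dependence on $\eta$ is exponentially better than in active learning.

\textbf{Limits of the Characterization.}
The disagreement coefficient cannot replace the verification number. Regularity cannot be dropped either: on a Cantor set, the logarithm returns for a class of degree three (Section~\ref{sec:limits}).

\begin{remark*}
Our bounds concern negative labels only. The learner uses a number of samples and positive labels that is much larger than $N$ and at least exponential in $d$, and we make no claim of computational efficiency. The general characterization is for the realizable setting; with noise we treat only halfspaces.
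\end{remark*}

\subsection{Related Work}

Besides their results on thresholds and rectangles, \citet{sabato2013} analyzed a greedy rule for finite pools, which \citet{sabato2018} extended to other response-dependent costs. \citet{devale2026} study the related model of self-directed apple tasting, where the worst-case rates are governed by the VC dimension, a centered star number and the self-directed dimension. We know of no earlier distribution-dependent characterization of auditing.

The verification number is a one-sided, fractional form of the extended teaching dimension of \citet{hegedus1995} and \citet{hanneke2007b}. Lower bounds through such allocation problems go back to \citet{chernoff1959}, and our lower bounds follow the usual argument. \citet{balcan2010} showed that much of the cost of active learning can lie in verifying the output. Verification that is charged only for negative examples was introduced by \citet{dong2022}, in a model where another party supplies the labels. Our main contribution is an upper bound that needs no such party and loses no logarithm.

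Several ingredients have precedents. \citet{jiang2021} query near known positive points; in their nonparametric setting the excess cost is polynomial in the pool size. \citet{baum1991} recovers hyperplanes from boundary points found by queries. \citet{bhandari2025} limit the disclosure of negative points by keeping only irredundant ones and bounding their number by a dimension. We apply this device to boundary equations, with a span test as in KWIK learning \citep{li2008} and the eluder dimension \citep{russo2013}. Section~\ref{sec:noise} uses localization to a band \citep{balcan2007}. A doubly logarithmic mistake bound for noiseless self-directed learning of halfspaces is due to \citet{diakonikolas2023}. In that model, correctly predicted negative labels are free.

\section{Realizable Setting}

We first state the general theorem. Section~\ref{sec:learner} proves it, and Section~\ref{sec:applications} applies it to halfspaces and decision trees. Throughout, $M=\binom{d+D}{d}$.

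\begin{theorem}\label{thm:main}
Let $P$ be regular, and let every member of $\calH$ have degree at most $D$. There is an integer $K\ge1$, depending only on $\Omega$ and $D$, such that the following holds. Let $\varepsilon,\beta\in(0,1/2)$, $N\ge1/\varepsilon$ and $\lambda=\ln(2(K+1)/\beta)$. Then Algorithm~\ref{alg:audit} has these properties.
\begin{enumerate}
\item \textbf{(Accuracy)} It is a $(2\varepsilon,\beta)$-learner.
\item \textbf{(Cost on Each Target)} For every $h\in\calH$,
\[
\cost(h)\le15\lambda\bigl(v(h;\varepsilon,N)+1\bigr)+c(h),
\]
where $c(h)$ does not depend on $\varepsilon,\beta,N$. If the positive cells of $h$ have masses $p_1,\dots,p_m$, then for all sufficiently small $\varepsilon$ one can take $c(h)=M+\sum_j4/p_j$.
\item \textbf{(Worst-Case Cost)} Every run receives at most $M+9(K+1)\lambda\bigl(v^*(\varepsilon,N)+1\bigr)$ negative answers.
\end{enumerate}
Furthermore, for arbitrary $P$ and $\calH$, every $(\varepsilon,1/10)$-learner that uses $N\ge1/\varepsilon$ samples satisfies
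\[
\cost(h)\ge\frac{v(h;4\varepsilon,2N)}2\quad\text{for all }h\in\calH,
\qquad
\sup_{h\in\calH}\cost(h)\ge\frac{v^*(4\varepsilon,50N)-7}{50}.
\]
\end{theorem}

A term such as $c(h)$ is unavoidable. A positive interval of mass $p$ is cheap to verify within the class of intervals, but finding it costs about $1/p$ negative labels.

\subsection{Learner for Classes of Bounded Degree}\label{sec:learner}

Let $\phi(x)\in\R^M$ be the vector of monomials of degree at most $D$. Write the polynomial of the target as $q(x)=\langle a,\phi(x)\rangle$ with $\|a\|=1$. For $\delta\in(0,1)$, define the compact sets
\[
\Omega_\delta=\{x\in\Omega:\ \dist(x,\R^d\setminus\Omega)\ge\delta,\ 1+\|x\|\le1/\delta\},
\qquad
G=\{x\in\Omega_\delta:|q(x)|\ge\delta\}.
\]
The learner knows $\Omega_\delta$ but not $G$. We use two standard consequences of Hardt's triviality theorem \citep[Theorems 2.4.5 and 9.3.2]{bochnak1998}.

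\begin{fact}\label{fact:hardt}
(i) If $A\subseteq\R^d\times\R^k$ is semialgebraic, then the number of connected components of $\{x:(x,y)\in A\}$ is bounded uniformly in $y$.
(ii) If $u:\Omega\to\R$ is continuous and semialgebraic, then for some $\delta_0>0$ and some set $F$ there is a homeomorphism from $u^{-1}((0,\delta_0))$ to $(0,\delta_0)\times F$ that turns $u$ into the first coordinate.
\end{fact}

By (i), there is a bound $K$ on the number of components of $G$ that holds for all $a$ and $\delta$. Any such bound serves in Theorem~\ref{thm:main}. Set
\[
T=9(K+1)\lambda N,\qquad \gamma=\frac{\beta}{6NT^2},
\]
and choose $\delta\le\gamma$ so that $P(\Omega\setminus G)\le\gamma$ for every unit vector $a$. Such a $\delta$ exists by compactness of the unit sphere. Indeed, if $a_n\to a$ and $\delta_n\to0$, then every point of $\Omega$ outside the null set $\{\langle a,\phi\rangle=0\}$ eventually lies in the corresponding sets $G_n$.

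Let $\Lambda\ge1$ bound both the norm and the Lipschitz constant of $\phi$ on $\{x\in\Omega:\|x\|\le1/\delta\}$. Tile $\R^d$ by closed cubes of diameter
\begin{equation}\label{eq:rho}
\rho=\frac{\delta}{8\Lambda}\left(1+\frac{4\Lambda}\delta\right)^{-M},
\end{equation}
and keep the finitely many cubes that meet $\Omega_\delta$. They lie in $\Omega$, so the learner can draw a point $x_c$ in each cube $c$. Two cubes are \emph{adjacent} if they intersect. The learner maintains a set of \emph{marked} cubes and a list $S$ of negative points. A cube $c$ is \emph{blocked} if
\[
\dist\bigl(\phi(x_c),\operatorname{span}\phi(S)\bigr)\le\delta/4 .
\]

Algorithm~\ref{alg:audit} tries to verify the union of the marked cubes. When this reveals a new positive point, Algorithm~\ref{alg:grow} grows the marked region from that point. Each query in Algorithm~\ref{alg:grow} marks or blocks its cube, so the loop terminates.

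\begin{algorithm}[ht]
\caption{Auditing by Verification}\label{alg:audit}
\DontPrintSemicolon
\KwIn{Parameters $\varepsilon,\beta,N$}
\KwOut{A set $R\subseteq\Omega$}
Draw a point $x_c$ in every cube $c$. Start with no marked cubes and with $S$ empty\;
\For{$K+1$ rounds}{
 Let $R$ be the union of the marked cubes\;
 Choose $w$ feasible for $v(R;2\varepsilon,2N)$, with $W=\int_{\Omega\setminus R}w\,dP\le v(R;2\varepsilon,2N)+1$\;
 Let $Z=2W+1$, and let $Q$ have density $(w\one_{\Omega\setminus R}+W+1)/Z$ relative to $P$\;
 Draw up to $\lceil2\lambda Z\rceil$ points from $Q$ by rejection sampling, and query those outside $R$ until one is positive\;
 \lIf{no positive point is found}{\Return $R$}
 Run Algorithm~\ref{alg:grow} from the positive point\;
}
\Return $R$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{Growing a Positive Region}\label{alg:grow}
\DontPrintSemicolon
\KwIn{A positive point $x$, the marked cubes, and the list $S$}
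Mark a cube containing $x$, if there is one\;
\While{some unmarked, unblocked cube $c$ is adjacent to a marked cube}{
 Query $x_c$. If it is positive, mark $c$. Otherwise append $x_c$ to $S$\;
}
\end{algorithm}

The next lemma is the reason that no logarithm appears. Its first bound does not depend on $\delta$.

\begin{lemma}[Region Growing]\label{lem:grow}
Let $\delta\in(0,1)$. After any number of calls to Algorithm~\ref{alg:grow}, the list $S$ and the union $R$ of the marked cubes satisfy:
\begin{enumerate}
\item $|S|\le M-1$;
\item $R\cap G\subseteq h$;
\item every connected component of $G$ that meets $R$ is contained in $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every marked cube contains a positive point. If $x_c\in S$, then $c$ and an adjacent marked cube form a connected subset of $\Omega$ on which both labels occur. So $q$ vanishes somewhere in this subset, and $|q(x_c)|\le2\Lambda\rho$.

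Let $z_1,\dots,z_k$ be the vectors $\phi(x)$ for $x\in S$, in order. Each is at distance more than $\delta/4$ from the span of its predecessors, so $k\le M$. Let $\pi_i$ be the norm of the projection of $a$ onto $\operatorname{span}(z_1,\dots,z_i)$, with $\pi_0=0$. Write $z_i=r_ie_i+y_i$, where $y_i$ lies in the span of the predecessors, $e_i$ is a unit vector orthogonal to that span, and $r_i>\delta/4$. Then
\[
|\langle a,e_i\rangle|\le\frac{|\langle a,z_i\rangle|+|\langle a,y_i\rangle|}{r_i}\le\frac{4\Lambda}{\delta}(2\rho+\pi_{i-1}).
\]
Hence $\pi_i+2\rho\le(1+4\Lambda/\delta)(\pi_{i-1}+2\rho)$, and \eqref{eq:rho} gives $\pi_k\le\delta/(4\Lambda)<1$. If $k=M$, the span would be $\R^M$ and $\pi_k$ would equal $1$. This proves the first claim.

If a marked cube contains a negative point, then $q$ vanishes in it, so $|q|\le\Lambda\rho<\delta$ on it. Such a cube misses $G$, which proves the second claim.

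If $c$ is blocked, then $|q(x_c)|\le\delta/4+\Lambda\pi_k\le\delta/2$, so $|q|\le\delta/2+\Lambda\rho<\delta$ on $c$. Thus a cube that meets $G$ is never blocked. At the end of a call, such a cube is marked whenever it is adjacent to a marked cube. The cubes that meet a given component of $G$ cover it and are connected under adjacency. So if one of them is marked, all are.
\end{proof}

We also need the verification number to be stable under small changes of the set being verified.

\begin{lemma}[Stability]\label{lem:stable}
If $P(R\sd R')\le1/(2N)$, then $v(R';2\varepsilon,2N)\le2v(R;\varepsilon,N)+1$.
\end{lemma}

\begin{proof}
Let $w$ be feasible for $v(R;\varepsilon,N)$. Then $\int_{R\sd R'}w\,dP\le1/2$. If $P(g\sd R')\ge2\varepsilon$, then $P(g\sd R)\ge\varepsilon$, so $\int_{g\sd R'}2w\,dP\ge1$. Also $\int_{\Omega\setminus R'}2w\,dP\le2\int_{\Omega\setminus R}w\,dP+1$.
\end{proof}

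\begin{proof}[Proof of Theorem~\ref{thm:main}]
In every round, $W\le1/(2\varepsilon)+1\le N$. So the round draws at most $\lceil2\lambda Z\rceil\le3\lambda Z\le9\lambda N$ points from $Q$, and all rounds together draw at most $T$. The density of $Q$ relative to $P$ lies between $1/2$ and $3N$. Call a draw from $Q$ \emph{bad} if it falls outside $G$. A bad draw occurs with probability at most $3N\gamma T=\beta/(2T)$.

\textbf{Accuracy.}
Without bad draws, each positive point found by Algorithm~\ref{alg:audit} lies in $G\setminus R$. By Lemma~\ref{lem:grow}, it adds a new component of $G$ to $R$. This can happen at most $K$ times, so some round finds no positive point.

Consider a round with $P(R\sd h)\ge2\varepsilon$. Lemma~\ref{lem:grow} gives $P(R\setminus h)\le\gamma$. By feasibility, $\int_{h\setminus R}w\,dP\ge1-2N\gamma\ge1/2$. Hence $Q(h\setminus R)\ge1/(2Z)$, and the round finds no positive point with probability at most $e^{-\lambda}$. The total failure probability is at most $\beta/2+(K+1)e^{-\lambda}=\beta$.

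\textbf{Worst-Case Cost.}
Algorithm~\ref{alg:grow} receives at most $M-1$ negative answers over all calls. Each round receives at most $3\lambda Z\le9\lambda(v^*(\varepsilon,N)+1)$ others.

\textbf{Cost on Each Target.}
Apply Fact~\ref{fact:hardt}(ii) to
\[
u(x)=\min\bigl\{|q(x)|,\ \dist(x,\R^d\setminus\Omega),\ 1/(1+\|x\|)\bigr\},
\]
and note that $G=\{u\ge\delta\}$. If $\delta<\delta_0$, the map $(t,y)\mapsto(\max\{t,\delta\},y)$, extended by the identity, is a continuous retraction of $\{u>0\}$ onto $G$. It moves each point along a path inside its own cell. Therefore each cell meets $G$ in a nonempty connected set.

Order the masses of the positive cells as $p_1\le\dots\le p_m$. They are finitely many by Fact~\ref{fact:hardt}(i), and nonzero by regularity. Suppose first that $\delta<\delta_0$ and, if $m\ge1$, that $\gamma\le p_1/2$. At the start of a round, let $j$ be the number of positive cells whose intersection with $G$ is not contained in $R$. By Lemma~\ref{lem:grow}, these intersections are disjoint from $R$. Until a bad draw occurs, $j$ strictly decreases from one round to the next.

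If $j\ge1$, then $P(h\setminus R)\ge p_j-\gamma\ge p_j/2$. So $Q(h\setminus R)\ge p_j/4$, and the draws from $Q$ in this round cost at most $4/p_j$ in expectation. If $j=0$, then $R\sd h\subseteq\Omega\setminus G$. Lemma~\ref{lem:stable} gives $W\le2v(h;\varepsilon,N)+2$, so the draws cost at most $15\lambda(v(h;\varepsilon,N)+1)$. Draws in rounds that start after a bad draw cost at most $T\cdot\beta/(2T)\le1$ in expectation. Adding $M-1$ for Algorithm~\ref{alg:grow} gives the bound with $c(h)=M+\sum_j4/p_j$.

In the remaining case, $\delta\le\gamma\le1/T$ shows that $T\le1/\delta_0$ or $T\le2/p_1$, and the cost is at most $M+T$. So $c(h)=M+\sum_j4/p_j+1/\delta_0$ always works. Since $\delta\le\varepsilon$, the last term is not needed when $\varepsilon<\delta_0$.

\textbf{Lower Bounds.}
Run a given learner on target $h$. The expected number of queries in a set $A$ is at most the expected number of draws in $A$, which is at most $NP(A)$ by Wald's identity. So it equals $\int_Aw\,dP$ for some $w$ with $0\le w\le N$, and $\int_{\Omega\setminus h}w\,dP=\cost(h)$.

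Let $g\in\calH$ satisfy $P(g\sd h)\ge4\varepsilon$. Run the learner on $g$ with the same draws and coins. With probability at least $4/5$ both runs succeed, and then their outputs differ. The runs can differ only after the run on $h$ queries a point of $g\sd h$. Thus $\int_{g\sd h}w\,dP\ge4/5$, and $2w$ is feasible for $v(h;4\varepsilon,2N)$.

For the second bound, let $C=\sup_h\cost(h)$, and fix any set $R$. Stop the learner if it is about to draw more than $10N$ points or has received more than $10C$ negative answers. By Markov's inequality, it still succeeds on every target with probability at least $7/10$. Run it with labels given by $R$, and define $w$ from this run as before. Then $w\le10N$ and $\int_{\Omega\setminus R}w\,dP\le10C+1$.

Call $g\in\calH$ \emph{quiet} if $\int_{g\sd R}w\,dP<1/5$. By the same coupling, the run on $R$ outputs a set within $\varepsilon$ of a given quiet $g$ with probability more than $1/2$. So any two quiet hypotheses are within $2\varepsilon$ of each other. If some quiet $g_0$ has $P(g_0\sd R)\ge4\varepsilon$, put $w_0=2\cdot\one_{g_0\sd R}/P(g_0\sd R)$. Every quiet $g$ then satisfies $\int_{g\sd R}w_0\,dP\ge1$, and $w_0\le N$. If there is no such $g_0$, put $w_0=0$. In both cases $\max\{5w,w_0\}$ is feasible, so $v(R;4\varepsilon,50N)\le50C+7$.
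\end{proof}

\subsection{Verification Number of Halfspaces and Decision Trees}\label{sec:applications}

In this subsection $\beta=1/10$. For halfspaces, the only expensive claim to verify is that there are no positive points. Put $\kappa(\varepsilon)=\inf_Nv(\varnothing;\varepsilon,N)$.

\begin{theorem}\label{thm:halfspaces}
Let $P$ be regular with $\Omega$ convex, and let $\calH$ consist of all halfspaces and the two constant classifiers. For every $\varepsilon$ there is an $N$ for which Algorithm~\ref{alg:audit} has cost $O(d+\kappa(\varepsilon/2))$ on every target, and cost $O(d+1/P(h))$ on every target with $P(h)\ge\varepsilon$. The implied constants are absolute. Every $(\varepsilon,1/10)$-learner has $\cost(\varnothing)\ge\kappa(4\varepsilon)/2$. Moreover:
\begin{enumerate}
\item If $\Omega=\R^d$, then $\kappa(\varepsilon)\le d+1$.
\item If $\Omega$ is the interior of a polytope with $k$ vertices, then $\kappa(\varepsilon)\le k$. For every other bounded convex $\Omega$, $\kappa(\varepsilon)\to\infty$ as $\varepsilon\to0$.
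\item If $P$ is uniform on a ball and $d\ge2$, then $\kappa(\varepsilon)=\Theta_d(\varepsilon^{-(d-1)/(d+1)})$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{apx:halfspaces}, uses a general criterion for a bounded verification number. Let $\partial h$ be the set of $x\in\Omega$ such that both labels have positive mass in every neighborhood of $x$. Call $h$ \emph{rigid} if the only polynomials of degree at most $D$ that vanish on $\partial h$ are the scalar multiples of $q$. Examples are nonconstant halfspaces on a convex $\Omega$ for $D=1$, and convex polytopes with $D$ facets lying inside $\Omega$.

\begin{lemma}[Rigid Targets]\label{lem:rigid}
In the setting of Theorem~\ref{thm:main}, let $h$ be rigid and $\varepsilon>0$. Then $v(h;\varepsilon,N)\le M-1+K$ for all sufficiently large $N$.
\end{lemma}

Now let $\calH_s$ be the class of decision trees with at most $s\ge1$ tests of the form $x_i\le t$. Let $\size(h)$ be the least number of tests in a tree that computes $h$. Here no intermediate rate occurs.

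\begin{theorem}\label{thm:trees}
Let $P$ be uniform on $(0,1)^d$, let $\calH=\calH_s$, and run Algorithm~\ref{alg:audit} with $N=\varepsilon^{-d-1}$. For every $h\in\calH_s$, one of the following holds as $\varepsilon\to0$, with constants depending on $d$, $s$ and $h$:
\begin{enumerate}
\item the algorithm has $\cost(h)=O(1)$;
\item the algorithm has $\cost(h)=O(1/\varepsilon)$, and every $(\varepsilon,1/10)$-learner has $\cost(h)=\Omega(1/\varepsilon)$.
\end{enumerate}
The first case holds if $\size(h)=s$. The second holds if $\size(h)\le s-2$ and $P(h)<1$.
\end{theorem}

Appendix~\ref{apx:trees} gives the proof, together with a combinatorial criterion that also decides the case $\size(h)=s-1$.

\section{Nonrealizable Setting}\label{sec:noise}

We now draw labeled examples $(X,Y)$ from an arbitrary distribution with marginal $P$. Labels remain hidden until queried, and $\err(h)$ is the probability that $h$ disagrees with $Y$. As in the result of \citet{sabato2013} for thresholds, the learner is given an upper bound $\eta$ on the optimal error.

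\begin{theorem}\label{thm:noise}
Let $P$ have a density between two positive constants on the unit ball of $\R^d$, $d\ge2$, and let $\calH$ be the class of homogeneous halfspaces. Let $\alpha\in(0,1)$ and $\eta\in(0,1/16)$, and suppose that $\min_{h\in\calH}\err(h)\le\eta$. There is a learner with the following properties.
\begin{enumerate}
\item \textbf{(Accuracy)} With probability at least $9/10$, it outputs $\hat h\in\calH$ with $\err(\hat h)\le\min_{h\in\calH}\err(h)+\alpha\eta$.
\item \textbf{(Cost)} Its expected number of negative answers is $O(d^3\log\log(1/\eta))+C/\alpha^2$, where $C$ depends only on $d$ and the density bounds.
\end{enumerate}
\end{theorem}

An active learner with this guarantee must reach error $\eta$ on every noiseless instance, so it needs $\Omega(\log(1/\eta))$ labels \citep{kulkarni1993}. For the proof, we first show that region growing tolerates polynomially small noise.

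\begin{lemma}\label{lem:step}
Let $\theta=1/(2(d+1)^2)$. There is $\nu_0>0$, depending only on $d$, with the following property. Suppose $X$ is uniform on the ball, and $Y$ disagrees with the homogeneous halfspace $h$ of unit normal $a$ with probability at most $\nu\le\nu_0$. Given $\nu$, a learner with expected cost at most $d+4$ finds, with probability at least $1-\nu^\theta$, a vector at angle at most $\nu^\theta$ from $a$.
\end{lemma}

\begin{proof}
Take $D=1$, $\Lambda=2$ and $\delta=\nu^{2\theta}$. Then $P(\Omega\setminus G)=O_d(\delta)$, and \eqref{eq:rho} gives $\rho=\Omega_d(\delta^{d+2})$. Query uniform points until one is labeled positive, and run Algorithm~\ref{alg:grow} from it. For $\nu\le1/4$, the search receives at most $3$ negative answers in expectation. Whatever the labels, the vectors $\phi(x)$ for $x\in S$ are linearly independent, so Algorithm~\ref{alg:grow} receives at most $d+1$.

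The starting point is mislabeled or outside $G$ with probability $O_d(\nu+\delta)$. The cubes have equal mass $\Omega_d(\rho^d)$, so some $x_c$ is mislabeled with probability
\[
O_d(\nu\rho^{-d})=O_d(\nu\delta^{-d(d+2)})=O_d(\delta).
\]
Outside these events Lemma~\ref{lem:grow} applies. Since $h\cap G$ is convex, it gives $R\cap G=h\cap G$. Return the normal of the homogeneous halfspace closest to $R$. That halfspace is within $O_d(\delta)$ of $h$, so the angle is $O_d(\delta)$. For small $\nu_0$, both the angle and the failure probability are at most $\sqrt\delta=\nu^\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let $a$ be the normal of an optimal halfspace. We maintain a unit vector $u$ and a radius $r\le1$ such that $a$ is a positive multiple of $u+b$, with $b\perp u$ and $\|b\|\le r$.

Let $A$ be the linear map that multiplies $u$ by $r$ and fixes $u^\perp$. It sends the ball to an ellipsoid inside the ball, with a fraction $r$ of the volume. The uniform distribution on this ellipsoid has density at most $C_0/r$ relative to $P$, where $C_0\ge1$ depends on $d$ and the density bounds. We can sample from it by rejection, and its noise rate is at most $\nu=C_0\eta/r$. After applying $A^{-1}$, the points are uniform on the ball, and the target has normal $Aa$, a positive multiple of $u+b/r$.

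Fix a small constant $\nu_1\le\nu_0$ with $\nu_1^{\theta/2}\le1/8$. While $\nu\le\nu_1$, apply Lemma~\ref{lem:step}. On success, it returns a positive multiple of some $u+b'$ with $b'\perp u$ and $\|b'-b/r\|\le4\nu^\theta$. This is because both directions are within angle $\pi/3$ of $u$, where central projection onto $u+u^\perp$ is $4$-Lipschitz. Replace $u$ by the direction of $u+rb'$. Since $\|rb'-b\|\le4r\nu^\theta$, the tangent of its angle to $a$ is at most $8r\nu^\theta\le r\nu^{\theta/2}$. So we may replace $r$ by $r\nu^{\theta/2}$, which replaces $\nu$ by $\nu^{1-\theta/2}$. The first step uses $r=1$ and $A=I$, needs no vector $u$, and gives the same update of $r$.

There are $O(\theta^{-1}\log\log(1/\eta))$ steps. Each has expected cost at most $d+4$, whether or not earlier steps succeeded. Each step multiplies $\nu$ by at least $8$. So the failure probabilities sum to at most $\nu_1^\theta/(1-8^{-\theta})$, which is at most $1/20$ for small $\nu_1$.

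At the end, $r<C_0\eta/\nu_1$. Let $V$ be the set of halfspaces with normal $u+b$, where $b\perp u$ and $\|b\|\le r$. They all agree outside the band $B=\{|\langle u,x\rangle|\le r\}$, and $P(B)\le C_1\eta$ for a constant $C_1$. If no step was taken, then $\eta>\nu_1/C_0$, and we let $V=\calH$ and $B=\Omega$. Query $O(dC_1^2/\alpha^2)$ random points of $B$, and return an empirical risk minimizer over $V$. By the agnostic VC bound \citep[Theorem 6.8]{shalev2014}, with probability at least $19/20$ its excess error conditioned on $B$ is at most $\alpha/C_1$. Its overall excess error is then at most $\alpha\eta$.
\end{proof}

\section{Limits of the Characterization}\label{sec:limits}

The disagreement coefficient of $h$ is $\sup_{r>0}P(\mathrm{DIS}(h,r))/r$, where $\mathrm{DIS}(h,r)$ is the union of the sets $g\sd h$ over all $g\in\calH$ with $P(g\sd h)\le r$. It treats each scale separately, so it cannot tell whether one query serves many scales.

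\begin{proposition}\label{prop:theta}
Let $P$ be uniform on $(0,1)$ and $\calH=\{(t,2t):0\le t\le1/2\}$. Every target has disagreement coefficient at most $6$, but every $(\varepsilon,1/10)$-learner has $\cost(\varnothing)=\Omega(\log(1/\varepsilon))$.
\end{proposition}

\begin{proof}
Let $h=(t,2t)$, and let $(t',2t')$ be within $r$ of it. If $r\ge t/2$, then $t'\le3r$, so $\mathrm{DIS}(h,r)\subseteq(0,6r)$. Otherwise the two intervals overlap and $3|t-t'|\le r$, so $\mathrm{DIS}(h,r)$ has mass at most $2r$. The intervals $(2^{-j},2^{1-j})$ are disjoint, so $v(\varnothing;\varepsilon,N)\ge\lfloor\log_2(1/\varepsilon)\rfloor$. Now apply Theorem~\ref{thm:main}.
\end{proof}

An active learner handles this class with $O(\log(1/\varepsilon))$ labels, by searching a geometric grid and then bisecting. So auditing gains only a constant factor here. Our second example shows why Theorem~\ref{thm:main} needs an assumption on the support.

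\begin{proposition}\label{prop:cantor}
There are a distribution on $\R^2$ and a class of cubic polynomial thresholds with $v(h;\varepsilon,2/\varepsilon)=0$ for all $h$ and $\varepsilon$, such that the following holds. For any family of $(\varepsilon,1/10)$-learners, one for each $\varepsilon$, the cost on some target is not $o(\log(1/\varepsilon))$.
\end{proposition}

The example is recursive, as is the separation of self-directed learning from the VC dimension by \citet{bendavid1995}.

\begin{proof}
Identify $\R^2$ with $\mathbb C$, and let $\omega=e^{2\pi i/3}$. For a sequence $\sigma$ over $\mathbb Z_3$, put
\[
z(\sigma)=\sum_{t\ge1}4^{-t}\omega^{\sigma_t},\qquad h_\sigma=\bigl\{z:\operatorname{Im}\bigl((z-z(\sigma))^3\bigr)>0\bigr\}.
\]
Let $P$ be the law of $z(\tau)$ for a uniformly random sequence $\tau$. If $\tau$ and $\sigma$ first differ at position $t$, then $z(\tau)-z(\sigma)=4^{-t}(\omega^{\tau_t}-\omega^{\sigma_t})(1+\xi)$ with $|\xi|\le1/3$. We have $(\omega^{\pm1}-1)^3=\pm3\sqrt3\,i$ and $|\arg(1+\xi)|<\pi/6$. So $z(\tau)$ is positive if $\tau_t=\sigma_t+1$ and negative if $\tau_t=\sigma_t-1$. All hypotheses have mass $1/2$, so $P(h\setminus g)=P(h\sd g)/2$. Hence $w=(2/\varepsilon)\one_h$ is feasible and has value $0$.

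Choose $\sigma$ uniformly. Let $L$ be the largest integer with $3^{-L}>2\varepsilon$, and fix $t\le L$. Condition on $\sigma_1,\dots,\sigma_{t-1}$ and on the learner's draws and coins. The run is determined until it queries a point with this prefix. If it never does, it fails with conditional probability at least $2/3$, because targets with different values of $\sigma_t$ are at distance at least $3^{-t}$. So it makes such a query with probability at least $17/20$. The first such query has $t$-th digit $\sigma_t-1$ with probability $1/3$.

Let $J$ count the $t\le L$ for which this happens. These are distinct negative queries, and $\E J\ge L/4$. On the other hand, $\E J/L\le\E_\sigma\min\{1,\cost(h_\sigma)/L\}$. If every target had cost $o(L)$, the right side would tend to $0$ by dominated convergence.
\end{proof}

\section{Conclusion}

For classes of bounded degree under regular distributions, the cost of auditing is determined by the verification number. A bounded number of negative labels locates the boundary of a known positive region to any accuracy. The only cost that grows with the accuracy is that of ruling out positive regions not yet seen.

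Two questions remain. First, we do not know an analogous characterization with adversarial noise. Second, our learner makes very heavy use of free queries. It would be useful to know how much of the gain survives when the number of positive labels must be polynomial in both $d$ and $1/\varepsilon$.

\appendix

\section{Proofs of Lemma~\ref{lem:rigid} and Theorem~\ref{thm:halfspaces}}\label{apx:halfspaces}

A \emph{test set} for $h$ is a set of positive mass on which $h$ is constant. Given finitely many test sets, put
\begin{equation}\label{eq:test}
w=\sum_A\frac{\one_A}{P(A)}.
\end{equation}
This function is bounded, and $\int_{\Omega\setminus h}w\,dP$ is the number of negative test sets. If $\int_{g\sd h}w\,dP<1$, then $g$ agrees with $h$ somewhere in every test set. So $w$ is feasible for large $N$ whenever such agreement forces $P(g\sd h)<\varepsilon$.

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
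Choose $\delta$ with $P(\Omega\setminus G)<\varepsilon$. By rigidity, there are $x_1,\dots,x_{M-1}\in\partial h$ such that the vectors $\phi(x_i)$ span $a^\perp$. Take balls of a small radius $r$ around these points, inside $\Omega$. The test sets are the positive part and the negative part of each ball, and the components of $G$ of positive mass. At most $M-1+K$ of them are negative.

Suppose $g\in\calH$ agrees with $h$ somewhere in every test set. Let $\langle a',\phi\rangle$ be the polynomial of $g$, with $\|a'\|=1$. Since $g$ takes both labels in each ball, this polynomial vanishes somewhere in each ball. As $r\to0$, the numbers $\langle a',\phi(x_i)\rangle$ therefore tend to $0$ uniformly over such $g$, and so does the distance from $a'$ to $\{a,-a\}$. For small $r$, the polynomial of $g$ has no zero on the compact set $G$. Then $g$ is constant on each component of $G$, so it agrees with $h$ almost everywhere on $G$. Hence $P(g\sd h)<\varepsilon$.
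\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halfspaces}]
Here $M=d+1$. The set $\Omega_\delta$ is convex, so $G\cap h$ and $G\setminus h$ are convex, and we may take $K=2$. At most two rounds start before a bad draw. The first has $R=\varnothing$, and the second has $R\sd h\subseteq\Omega\setminus G$. The estimates in the proof of Theorem~\ref{thm:main} give
\begin{equation}\label{eq:halfspace}
\cost(h)\le d+1+\min\Bigl\{9\lambda\bigl(v(\varnothing;\varepsilon,N)+1\bigr),\ \frac2{P(h)}\Bigr\}+15\lambda\bigl(v(h;\varepsilon,N)+1\bigr).
\end{equation}

We now choose $N$ independently of the target. For each $g\in\calH$, pick $N_g\ge2/\varepsilon$ so that $v(g;\varepsilon/2,N_g)$ is at most $d+2$ if $P(g)>0$, and at most $\kappa(\varepsilon/2)+1$ if $P(g)=0$. This is possible by Lemma~\ref{lem:rigid} when $0<P(g)<1$, and by the definitions otherwise. The class $\calH$ is compact in the pseudometric $P(g\sd g')$, as it is a continuous image of a sphere. So finitely many of the balls of radius $1/(2N_g)$ around the hypotheses $g$ cover it. Let $N$ exceed the corresponding numbers $2N_g$.

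By Lemma~\ref{lem:stable}, $v(h;\varepsilon,N)=O(d+\kappa(\varepsilon/2))$ for all $h\in\calH$. A target with $P(h)\ge\varepsilon$ lies in no ball around a hypothesis of mass $0$, so it has $v(h;\varepsilon,N)=O(d)$. Both upper bounds follow from \eqref{eq:halfspace}. The lower bound is a case of Theorem~\ref{thm:main}.

It remains to estimate $\kappa$. Choose a compact set $C\subseteq\Omega$ with $P(C)>1-\varepsilon$. If $\Omega=\R^d$, take a simplex containing $C$ in its interior. If $\Omega$ is the interior of a polytope, take a slightly shrunken copy containing $C$ in its interior. Use small balls around the vertices as test sets, so small that the convex hull of any choice of one point per ball contains $C$. A halfspace that is negative somewhere in each ball is negative on $C$. This gives the bounds $d+1$ and $k$.

If $\Omega$ is bounded and its closure is not a polytope, then the closure has infinitely many extreme points. It then has infinitely many exposed points, since these are dense among the extreme points by Straszewicz's theorem. Any $k$ exposed points are cut off by pairwise disjoint caps of positive mass. So $\kappa(\varepsilon)\ge k$ for small $\varepsilon$.

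Finally, let $P$ be uniform on the unit ball. A cap of mass $\varepsilon$ has height $t=\Theta_d(\varepsilon^{2/(d+1)})$. A uniformly rotated cap contains any given point with probability $O_d(t^{(d-1)/2})$. Averaging the constraints of Definition~\ref{def:v} over these caps gives $\kappa(\varepsilon)=\Omega_d(t^{-(d-1)/2})$. Conversely, every halfspace of mass at least $\varepsilon$ contains an $\Omega_d(t^{(d-1)/2})$ fraction of the shell $\{1-t/2<\|x\|<1\}$. A suitable multiple of the indicator of this shell gives the matching upper bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:trees}}\label{apx:trees}

Fix a tree for $h$. Its thresholds divide each axis into half-open \emph{grid intervals}. They divide the cube into at most $2^s$ \emph{boxes}, on each of which $h$ is constant. Call $h$ \emph{sealed} if it is the only $g\in\calH_s$ that contains $h$ and is negative, within each negative box, near every vertex of that box. We show that sealed targets fall in the first case of the theorem, and all other targets in the second.

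\begin{proof}[Proof of Theorem~\ref{thm:trees}]
\textbf{Sealed targets.}
Split each grid interval into $\lceil2s/\varepsilon\rceil$ equal half-open parts. This gives a fine grid. The test sets are all positive fine boxes, and the fine boxes at the vertices of the negative boxes. Define $w$ by \eqref{eq:test}. Then $w=O(\varepsilon^{-d})\le N$ for small $\varepsilon$, and $\int_{\Omega\setminus h}w\,dP\le2^{d+s}$.

Suppose $g\in\calH_s$ has $\int_{g\sd h}w\,dP<1$. Choose an independent uniform representative in every fine interval on every axis. Let $\pi(x)$ replace each coordinate of $x$ by the representative of its interval, and put $g'=\pi^{-1}(g)$. The map $\pi$ is nondecreasing in each coordinate, so $g'\in\calH_s$. The representative of a fine box is uniform in that box. So the expected number of test sets on which $g'$ and $h$ disagree is $\int_{g\sd h}w\,dP<1$. For some choice of representatives there is no disagreement, and then $g'=h$ because $h$ is sealed.

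The classifiers $g$ and $g'$ can differ at $x$ only if some threshold of $g$ lies in the same fine interval as the corresponding coordinate of $x$. Hence $P(g\sd h)\le s\cdot\varepsilon/(2s)<\varepsilon$. So $w$ is feasible and $v(h;\varepsilon,N)\le2^{d+s}$. Theorem~\ref{thm:main} gives $\cost(h)=O(1)$.

\textbf{Other targets.}
Let $g\supsetneq h$ witness that $h$ is not sealed. For each grid interval $I$, let $t_1<\dots<t_k$ be the distinct thresholds of $g$ in its interior. They split $I$ into subintervals. Call the first and last of these \emph{outer}, and the others \emph{inner}. Draw $c_I$ uniformly from the middle third of $I$, independently for all $I$. For small $\ell>0$, move each $t_i$ to $c_I+i\ell$. This preserves the order of all thresholds of $g$ and $h$, so it gives a random tree $g_\ell\in\calH_s$ with $g_\ell\supsetneq h$. Inner intervals now have length $\ell$, and outer ones have length at least $|I|/4$.

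The set $g\setminus h$ is a union of products of subintervals. Each product has at least one inner side, since otherwise it would touch a vertex of a negative box. Let $j\ge1$ be the least number of inner sides among them. Then $P(g_\ell\setminus h)\ge c_1\ell^j$, and each fixed point lies in $g_\ell\setminus h$ with probability at most $c_2\ell^j$. Here $c_1,c_2>0$ do not depend on $\ell$. Choose $\ell$ with $c_1\ell^j=\varepsilon$. For any $N$ and any feasible $w$,
\[
1\le\E\int_{g_\ell\setminus h}w\,dP\le c_2\ell^j\int_{\Omega\setminus h}w\,dP .
\]
So $c_1/(c_2\varepsilon)\le v(h;\varepsilon,N)\le1/\varepsilon$, and Theorem~\ref{thm:main} gives both bounds of the second case.

\textbf{The role of the size.}
Suppose again that $h$ is not sealed, and put $\ell=0$ in the construction above. The inner intervals disappear, and the resulting tree computes $h$. Take a positive leaf of $g$ whose region meets a negative box of $h$. This region is a product of intervals and touches no vertex of that box from inside it. So one of its sides consists only of inner intervals, and the leaf becomes empty at $\ell=0$. Removing the test above it shows that $\size(h)\le s-1$. Hence every target of size $s$ is sealed.

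Finally, suppose $\size(h)\le s-2$ and $P(h)<1$. Add two tests to a nonempty negative leaf of a smallest tree for $h$, to create a thin positive slab strictly inside one grid interval. The resulting tree shows that $h$ is not sealed.
\end{proof}

\end{document}
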